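# Compressing Arbitrary Graphs with Unlabelled Side Information in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder holds a graph on $n$ vertices, and a decoder holds a similar graph whose vertex labels have been removed. We construct codes for this problem that assume nothing about how the graphs were generated. The codes use shared randomness, and edge weights come from fixed finite alphabets. Our main result is that if the graphs differ in at most $d\ge1$ vertex pairs after some relabelling, then $\tilde O(n^{3/2}d^{1/4})$ bits suffice, with encoding and decoding in quasi-polynomial time. The length is thus polynomially smaller than $n^2$ whenever $d$ is. At the scale $n^2$, we attain the empirical conditional entropy under the best alignment for every pair of graphs, also in quasi-polynomial time. For vertices with public attributes, each shared by at most $q$ vertices, we give a polynomial-time code of length $\tilde O(nq+d)$. Under a sparse noisy-parity assumption, quasi-polynomial codes need $\Omega(n)$ bits already for $d=O(n^{\epsilon})$, even to recover the graph up to isomorphism, although $O(d\log n)$ bits suffice with unlimited computation.

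## I. Introduction

Suppose that a network has to be sent to a receiver who already has an anonymized, slightly different version of it. If the receiver's copy were labelled, the syndrome of an error-correcting code would repair $d$ differences with $O(d\log n)$ bits in polynomial time. Without labels, the receiver does not know which of its vertex pairs a parity check refers to.

Nikpey, Sarkar and Saeedi Bidokhti [2] studied this problem for correlated Erdős–Rényi graphs. Vippathalla, Badiu and Coon [1] determined the optimal rate in the dense weighted model. It equals $H(A|B)$, the rate for labelled side information. Their decoder searches a random bin and all labellings of the side information, and they ask what happens for other graph models and regimes.

The worst-case problem was posed by Mitzenmacher and Morgan [3] under the name *graph reconciliation*. They showed that $O(d\log n)$ bits determine the graph up to isomorphism if the decoder tries all $n^{O(d)}$ sets of edits. Their efficient protocols are for random graphs and for forests.

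The natural approach for general graphs is to align first and correct afterwards. However, aligning nearly isomorphic graphs is hard under a standard hypothesis, even when both graphs are in hand [4]. The known general algorithms allow an additive error of $\epsilon n^2$ and take time exponential in a power of $1/\epsilon$ [5], [6]. To our knowledge, for $d=n^{\Omega(1)}$ no code was known that works for all graphs, has length $n^{2-\Omega(1)}$, and runs in time $\exp(n^{o(1)})$. We therefore ask: *can unlabelled side information be used efficiently for every graph, including graphs that we cannot align?*

### A. Summary of Contributions

All our codes use shared randomness and apply to fixed finite weight alphabets.

Our main result, Theorem 2, is a quasi-polynomial-time code of length $\tilde O(n^{3/2}d^{1/4})$ for all pairs at edit distance at most $d$ up to isomorphism. For $d\le n^{2-c}$ the length is $\tilde O(n^{2-c/4})$.

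The decoder never computes a global alignment. The encoder covers its adjacency matrix, apart from a cheaply described remainder, by blocks defined through a few of the matrix's own rows and columns. Most of these definitions select the same block in the decoder's matrix, however the edits were placed. A block without edits is recovered by Babai's canonical labelling [7], and the other blocks are treated recursively. The main new ingredient is this edit-stable cover (Lemma 1). Its splitting rule is related to Zemlyachenko's valence reduction [8]. To pay only for blocks that the decoder is missing, we use the erasure-coding device of Irmak, Mihaylov and Suel [9].

Three further results complement this.

- Theorem 1 extends the rate of [1] from Erdős–Rényi pairs to every individual pair, in quasi-polynomial time.
- Theorem 3 gives length $\tilde O(nq+d)$ in polynomial time when vertex attributes leave at most $q$ candidates for each vertex.
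- Theorem 4 shows, under a sparse noisy-parity assumption, that an $\Omega(n)$ term is unavoidable for quasi-polynomial codes once $d\ge 8n^\epsilon$. Theorem 3 is then optimal in this range up to logarithmic factors, for fixed $q\ge4$.

We do not prove that the bound in Theorem 2 is optimal.

### B. Notation

We write $[n]=\{1,\dots,n\}$ and $\ell=\lceil\log n\rceil$, with $\log$ to base 2. Throughout, $n$ is sufficiently large. The symbols $\tilde O$ and $\tilde\Theta$ hide factors $\ell^{O(1)}$, and *quasi-polynomial* means $2^{\ell^{O(1)}}$. Column $v$ of a matrix $X$ is $X_v$, and $X[L]$ is the submatrix with column set $L$. The Hamming distance between two columns is $|x-y|$.

### C. Organization

Section II sets up the problem. Section III treats arbitrary graphs and proves the main theorem. Section IV treats attributed graphs and proves the lower bound. Section V describes what remains open.

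## II. Graph Compression with Side Information

### A. Preliminaries

Let $g_a$ and $g_b$ be weighted graphs on $[n]$ with symmetric adjacency matrices $(a_{uv})$ and $(b_{uv})$. The entries lie in fixed finite alphabets $\mathcal A$ and $\mathcal B$, where $0$ denotes a non-edge. The *structures* $s_a$ and $s_b$ are the isomorphism classes of the graphs.

We use four known tools.

**Canonical forms [7].** In quasi-polynomial time one can relabel a vertex-coloured graph so that isomorphic inputs give identical outputs. Applied to bipartite graphs, this gives a canonical form of a binary matrix under row and column permutations, together with permutations producing it.

**Hashing.** A random linear hash of $j$ bits takes equal values on two given distinct strings with probability $2^{-j}$.

**Erasure correction.** For a string of at most $n^3$ bits, $O(z\ell)$ bits of Reed–Solomon parity suffice to restore any $z$ erased bits in polynomial time. Here each bit is treated as one field element.

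**Support sampling [14].** A vector in $\{-1,0,1\}^N$, $N\le n^2$, has a random linear sketch of $O(\ell^3)$ bits from which one can find a nonzero coordinate or learn that there is none. This takes polynomial time and fails with probability at most $n^{-4}$.

### B. Measures of Similarity

For graphs over the same alphabet, the edit distance up to isomorphism is
$$\operatorname{ged}(g_a,g_b)=\min_{\pi}\big|\{u<v: a_{uv}\ne b_{\pi(u)\pi(v)}\}\big|,$$
where $\pi$ ranges over the permutations of $[n]$.

For each $\pi$, let $P_\pi$ be the empirical distribution of the pairs $(a_{uv},b_{\pi(u)\pi(v)})$, $u<v$. Define
$$\hat H(g_a|s_b)=\min_\pi H_{P_\pi}(A|B).$$
Both quantities depend on $g_b$ only through $s_b$.

### C. Problem Formulation

A *code* for a class of pairs $(g_a,g_b)$ consists of an encoder and a decoder sharing a random string that is independent of the pair. The encoder sees $g_a$ and sends one message of fixed length. The decoder sees the message and an arbitrary labelling of $s_b$. For every pair in the class, it must output $g_a$ with probability at least $1-1/n$. A bound on the running time refers to both the encoder and the decoder.

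A *structure code* need only output a graph isomorphic to $g_a$. Our constructions recover $g_a$ itself, and our lower bounds apply even to structure codes.

## III. Compression of Arbitrary Graphs

### A. A Benchmark for the Length

Suppose that $\operatorname{ged}(g_a,g_b)\le d$, with $d\ge1$. With unlimited computation, an $O(d\ell)$-bit hash of the canonical form of $g_a$ is a structure code [3].

Conversely, let $g_b$ be empty and let the edges of $g_a$ range over the subsets of $d$ fixed pairs. This gives at least $2^d/n!$ structures. Hence every structure code has length at least
$$d-n\ell-1. \tag{1}$$

### B. The Dense Regime

We first show that at the scale $n^2$, neither the lack of a model nor a quasi-polynomial time limit costs anything. The proof combines exhaustive sampling, as in [5], with a random permutation of positions, as in [10].

**Theorem 1.** *Fix $c\ge1$. For each $R\in[0,\log|\mathcal A|]$ there is a quasi-polynomial-time code of length $\binom n2\big(R+O(\ell^{-c})\big)$ for the class of all pairs with $\hat H(g_a|s_b)\le R$.*

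*Proof.* Put $\gamma=\ell^{-c}$ and $\nu=\lceil\ell^4/\gamma^2\rceil$. Let $\pi$ attain $\hat H$, and set
$$W(i|j)=(1-\gamma)P_\pi(i|j)+\gamma/|\mathcal A|,\qquad f(i,j)=-\log W(i|j).$$
If $j$ does not occur, take $P_\pi(\cdot|j)$ uniform. Then $0\le f\le\ell$. The average of $f(a_{uv},b_{\pi(u)\pi(v)})$ over $[n]^2$ is at most $R+O(\gamma)$.

By Hoeffding's inequality [17], the mean of at least $\nu$ samples from a population in $[0,\ell]$ is within $\gamma$ of the population mean, except with probability $2e^{-2\ell^2}$. This holds with or without replacement, and we apply it polynomially many times.

*Predicting the entries.* Let $I$ and $J$ be independent uniform samples of $\nu$ vertices. The encoder sends the rows indexed by $I$ and $J$, which by symmetry are also the columns. The decoder tries every possible $P_\pi$ and every possible restriction of $\pi$ to $I$. For the correct guess it computes
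$$x(u)=\arg\min_{x\in[n]}\sum_{v\in I}f(a_{uv},b_{x\pi(v)}),\qquad y(v)=\arg\min_{y\in[n]}\sum_{u\in J}f(a_{uv},b_{x(u)y}).$$
Apply Hoeffding's inequality to every pair $(u,x)$. It shows that replacing the row index $\pi(u)$ by $x(u)$ raises the average loss by at most $2\gamma$. Since $J$ is independent of $x(\cdot)$, the same holds when the column index $\pi(v)$ is then replaced by $y(v)$.

Consequently one of the two strings $(b_{x(u)y(v)})_{u<v}$ and $(b_{x(v)y(u)})_{u<v}$ has average loss at most $R+O(\gamma)$ against $(a_{uv})_{u<v}$. The decoder tries both. The maps $x$ and $y$ need not be bijections.

*Correcting the prediction.* Permute the $\binom n2$ positions at random and cut them into blocks of lengths between $\nu$ and $2\nu$. For a suitable constant $C$, with high probability every block has average loss at most $R'=R+C\gamma$.

Since $W$ is a channel, at most $2^{jR'}$ strings of length $j$ have such a loss against a given block of the prediction. The encoder sends a hash of $\lceil jR'\rceil+6\ell$ bits for each block of length $j$. Exhaustive search then recovers all blocks, except with probability $n^{-4}$.

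Finally, an independent $n$-bit hash of $g_a$ selects the right output among the quasi-polynomially many guesses. The length is $\binom n2(R+O(\gamma))+O(n\nu)$, and the time is $n^{O(\nu)}$. ∎

A correlated Erdős–Rényi pair with a fixed edge distribution has $\hat H\le H(A|B)+o(1)$ with high probability. The converse in [1] therefore shows that the rate $R$ cannot be lowered.

For $d=n^{2-\Omega(1)}$, the redundancy in Theorem 1 is far larger than $d$. Reducing it by a polynomial factor with this method would take polynomially large samples, and hence time $\exp(n^{\Omega(1)})$.

### C. Sets of Columns That the Decoder Can Find

We now work with binary matrices having $p\le n$ rows and $m\le n$ columns. For an integer $1\le t\le n$, put
$$\Phi_t(p,m)=\frac{pm}{\sqrt t}+p+m.$$

**Lemma 1.** *For each $t$ there are two algorithms, running in time $2^{O(\ell^3)}$, with the following properties.*

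*The first is deterministic. Given a $p\times m$ matrix $B$, it lists a family $\mathcal L(B)$ of sets of columns. The family is unaffected by row permutations and is carried along by column permutations.*

*The second is randomized. Given a $p\times m$ matrix $A$, it outputs nonempty sets $L_1,\dots,L_M$ of at most $t$ columns each, with $M\le m$, and a string called the patch. The matrix $A$ can be computed in polynomial time from the patch, the sets $L_i$ and the blocks $A[L_i]$.*

*Suppose that $A$ and $B$ differ in at most $k$ entries, of which $e(L)$ lie in the columns $L$. With probability at least $3/4$, all of the following hold:*

*(a) the length of the patch plus $\sum_i\Phi_t(p,|L_i|)$ is at most $\ell^5\Phi_t(p,m)$;*

*(b) $\sum_i e(L_i)\le\ell^2k$;*

*(c) at most $\ell^5k\sqrt t/p$ of the sets $L_i$ are missing from $\mathcal L(B)$.*

*Proof.* Put
$$\Delta=p/\sqrt t,\qquad \delta=\lceil\Delta/(8\ell)\rceil,$$
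and let $h$ be the least odd integer with $h\ge18\ln(2n)$.

*Step 1: the list.* A *test* consists of $h$ columns $v_1,\dots,v_h$, called pivots, an integer $1\le D<p+\delta$, and a row $s$. For a matrix $X$, let $\mu_X$ be the entrywise majority of $X_{v_1},\dots,X_{v_h}$. A column $v$ *passes the test in $X$* if
$$X_v(s)\ne\mu_X(s)\qquad\text{and}\qquad D-\delta<|X_v-\mu_X|\le D. \tag{2}$$
A sequence of at most $2\ell$ tests defines a *cell* in $X$, namely the set of columns passing all of them. Let $\mathcal L(B)$ be the family of all cells in $B$. There are $n^{O(h\ell)}=2^{O(\ell^3)}$ sequences, and the stated behaviour under permutations is immediate.

*Step 2: a weighted tree.* The second algorithm builds a random tree from $A$ alone. Each node is a sequence of tests and has a weight $w$. Write $C$ for its cell in $A$ and, in the analysis, $C'$ for its cell in $B$. The root is the empty sequence and has weight 1. A node with $|C|\le t$ is a leaf.

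At any other node, call a tuple of pivots in $C^h$ *good* if, in every row, at most $2|C|/3$ columns of $C$ disagree with $\mu_A$. A row can violate this only if the majority of the pivots takes a value whose frequency in $C$ is below $1/3$. For a uniform tuple this has probability at most $e^{-h/18}\le1/(2n)$. So at least half the tuples are good.

Choose a good tuple uniformly, and independently choose a uniform residue $\theta$ modulo $\delta$. For every row $s$ and every integer $D\equiv\theta\pmod\delta$ with $\Delta\le D<p+\delta$, create a child by appending the corresponding test. Give this child weight $w/D$.

Each child's cell in $A$ has size at most $2|C|/3$. The tree therefore has depth at most $2\ell$ and has $2^{O(\ell^2)}$ nodes.

*Step 3: weight estimates.* Fix an internal node, a matrix $X\in\{A,B\}$, and a column $v$ in the node's cell in $X$. Let $r=|X_v-\mu_X|$, and let $D(r)$ be the integer in $[r,r+\delta)$ congruent to $\theta$.

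If $D(r)<\Delta$, then $v$ lies in no child, and we say that it is *dropped*. Otherwise it lies in exactly $r$ children, each of weight $w/D(r)$. Since $\delta-1<\Delta/(8\ell)$, their total weight satisfies
$$\Big(1-\frac1{8\ell}\Big)w\le\frac{r\,w}{D(r)}\le w. \tag{3}$$
Induction down the tree gives the following property for both $X=A$ and $X=B$, whatever the random choices.

> **(W)** Take any descendants of a node of weight $w$, none an ancestor of another. If their cells in $X$ all contain a given column, then their total weight is at most $w$.

By (W), the nodes at any one depth satisfy $\sum w|C|\le m$. Internal nodes have $|C|>t$, so
$$\sum_{\text{internal}}w\le\frac{2\ell m}{t}. \tag{4}$$
The children of a node have total weight
$$wp\sum_D\frac1D\le wp\Big(\frac1\Delta+\frac{1+\ln(2n)}{\delta}\Big)=O(\ell^2\sqrt t\,w).$$
Together with (4) and (W), this yields
$$\sum_{\text{leaves}}w\le1+O\Big(\frac{\ell^3m}{\sqrt t}\Big),\qquad\sum_{\text{leaves}}w|C|\le m,\qquad\sum_{\text{leaves}}w\,e(C)\le k. \tag{5}$$

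*Step 4: stability under edits.* We claim that
$$\mathbb E\sum_{\text{leaves with }C\ne C'}w=O\Big(\frac{\ell^3k}{\Delta}\Big). \tag{6}$$
Say that a node *separates* $v$ if $v$ lies in both cells of its parent and in exactly one of its own two cells. If $v$ lies in exactly one cell of a leaf, then some node on the path to that leaf separates $v$. Apply (W) below that node, in the matrix whose cell still contains $v$. It follows that the sum in (6) is at most the total weight of the nodes separating $v$, summed over $v$.

Condition on the tree down to an internal node, and on its pivots. Fix $v\in C\cap C'$ and put
$$\eta_v=e(\{v\})+\sum_{i=1}^he(\{v_i\}).$$
The sets $\{s:A_v(s)\ne\mu_A(s)\}$ and $\{s:B_v(s)\ne\mu_B(s)\}$ differ in at most $\eta_v$ rows. Their sizes $r$ and $r'$ therefore differ by at most $\eta_v$. Over the choice of $\theta$, the event $D(r)\ne D(r')$ has probability at most $\eta_v/\delta$.

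On that event, the children separating $v$ have total weight at most $2w$, by (3). Otherwise at most $\eta_v$ children separate $v$, each of weight at most $w/\Delta$. Their expected total weight is thus at most
$$w\eta_v\Big(\frac2\delta+\frac1\Delta\Big)\le\frac{17\ell\,w\,\eta_v}{\Delta}.$$

At least half the tuples are good, so each pivot equals any given column of $C$ with probability at most $2/|C|$. Averaging over the pivots gives
$$\mathbb E\sum_{v\in C}\eta_v\le(1+2h)\,e(C).$$
Finally, $\sum_{\text{internal}}w\,e(C)\le2\ell k$ by (W). Since $h=O(\ell)$, this proves (6).

*Step 5: coverage.* Greedily choose a maximal set $N$ of columns of $A$ at pairwise distance at least $2\Delta$. A column dropped at a node is at distance less than $\Delta$ from that node's $\mu_A$. Hence each node drops at most one column of $N$.

Follow the weight of a column from the root to the leaves, in $A$. The factor in (3) loses at most $2\ell/(8\ell)=1/4$ of it. By (4), the weight lost through dropping, summed over $N$, is at most $2\ell m/t$. So all but at most $8\ell m/t$ columns of $N$ lie in leaves of total weight at least $1/2$.

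*Step 6: the output.* Keep each leaf independently with probability $\min(1,4\ell w)$. A column lying in leaves of total weight at least $1/2$ is left uncovered with probability at most $e^{-2\ell}\le n^{-2}$. Remove redundant cells from those kept until at most $m$ nonempty cells with the same union remain. These are $L_1,\dots,L_M$.

The patch contains each uncovered column of $N$ in full. For each column outside $N$, it names a column of $N$ at distance less than $2\Delta$ and lists the differences. Its expected length is at most
$$p\Big(\frac{8\ell m}t+1\Big)+O\big(\ell m(1+\Delta)\big)=O\big(\ell\,\Phi_t(p,m)\big).$$

A leaf with $C=C'$ has $C\in\mathcal L(B)$. By (5) and (6), the quantities in (a), (b) and (c) therefore have expectations $O(\ell^4\Phi_t(p,m))$, $O(\ell k)$ and $O(\ell^4k\sqrt t/p)$. Markov's inequality completes the proof. ∎

The distance condition in (2) is what makes (W) hold in $B$, although the tree was built from $A$. Without it, a column that entered a cell because of a single edit could spoil most of the leaves below that cell.

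### D. Main Result

A *$(p,m,k)$-code* is defined as in Section II-C, but for $p\times m$ binary matrices. It must recover $A$ with probability at least $1-n^{-3}$ whenever some row and column permutations of $B$ give a matrix differing from $A$ in at most $k$ entries. Put $P=\ell^{11}$.

**Lemma 2.** *Fix $p,t\le n$, $\alpha\ge1$ and $\lambda\ge0$. Suppose that for all $m'\le t$ and $k'\ge0$ there is a $(p,m',k')$-code of length at most $\alpha\Phi_t(p,m')+\lambda k'$. Then for all $m\le n$ and $k\ge0$ there is a $(p,m,k)$-code of length at most*
$$P\big[\alpha\,\Phi_t(p,m)+(\lambda+t^{3/2})\,k\big].$$
*It uses $2^{O(\ell^3)}$ elementary steps and calls to the given codes.*

*Proof.* We may assume that each given code has length at most $pm'$, since the matrix can always be sent in full. In the analysis, index $B$ so that it differs from $A$ in at most $k$ entries. This is legitimate because of the way $\mathcal L(B)$ behaves under permutations. We describe a trial that succeeds with probability at least $1/2$.

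*Encoding.* The encoder runs Lemma 1. If (a) fails, it sends a dummy message. Otherwise it sends the patch, the sets $L_i$, and an $\ell^4$-bit hash of each block $A[L_i]$.

There follows one round for each $k'=0,1,2,4,\dots,2^{2\ell}$. In round $k'$, the encoder applies the $(p,|L_i|,k')$-code to each block and concatenates the messages. It sends only the parity needed to restore
$$z=\big\lceil\alpha\ell^5\Phi_t(p,m)+2\lambda\ell^2k+\ell^5t^{3/2}k\big\rceil$$
erased bits of this string. In a final round, it does the same for the concatenation of the blocks themselves. The cover, the given codes and the hashes use independent random bits.

*Decoding.* In each round, the decoder re-encodes the blocks that it has already recovered. It treats the messages of the other blocks as erasures and restores them from the parity. Their positions are known, because all message lengths are fixed.

For each unrecovered block $i$, it then runs the given decoder with side information $B[L]$, for every $L\in\mathcal L(B)$ of size $|L_i|$. It accepts an output that has the right hash. In the final round the remaining blocks are restored directly, and the patch then gives $A$.

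*Correctness.* Consider three events.

1. Conclusions (a)–(c) of Lemma 1 hold.
2. For each $L_i\in\mathcal L(B)$, the code of the first round with $k'\ge e(L_i)$ decodes $A[L_i]$ correctly from its true message and $B[L_i]$.
3. No run on a true message and a member of $\mathcal L(B)$ returns a wrong block with the right hash.

The first fails with probability at most $1/4$, and the second with probability at most $n^{-2}$. The third concerns $2^{O(\ell^3)}$ outputs, all independent of the hashes, so it fails with probability $o(1)$.

Assume all three, and proceed by induction over the rounds. A block still unrecovered at the start of round $k'$ either has $L_i\notin\mathcal L(B)$ or satisfies $k'\le2e(L_i)$. The number of erased bits is therefore at most
$$\sum_i\big[\alpha\Phi_t(p,|L_i|)+2\lambda e(L_i)\big]+pt\cdot\frac{\ell^5k\sqrt t}{p}\le z.$$
So the true messages are restored. In the final round only blocks with $L_i\notin\mathcal L(B)$ can remain, and they contain at most $z$ bits. The trial succeeds.

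*Length.* The patch, sets and hashes take $O(\ell^9\Phi_t(p,m))$ bits, and the rounds take $O(\ell^2z)$ bits. Run $4\ell$ independent trials, and append an $\ell^4$-bit hash of $A$ to identify a successful one. The error probability is then below $n^{-3}$, and the length is within the stated bound. ∎

We now apply Lemma 2 recursively. The factor $P$ does not accumulate, for two reasons. Blocks without edits end the recursion at once, and the cost per edit falls geometrically with the block size.

**Theorem 2.** *For every $1\le d\le\binom n2$ there is a quasi-polynomial-time code of length*
$$\tilde O\big(n^{3/2}d^{1/4}\big)$$
*for the class of all pairs of $n$-vertex graphs, with weights in a fixed finite alphabet, that satisfy $\operatorname{ged}(g_a,g_b)\le d$.*

*Proof.* Put $Q=4P^2$ and $\Lambda=16P^5\ell$. We prove the following statement by induction over $t=1,Q,Q^2,\dots$, with $t\le n$:

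> For all $p,m\le n$ and $k\ge0$ there is a $(p,m,k)$-code of length at most
> $$P^2\ell\,\Phi_t(p,m)+\Lambda t^{3/2}k. \tag{7}$$

For $t=1$, send the matrix. Now let $t\ge Q$, and consider first $p,m\le t$.

If $k=0$, then $A$ and $B$ have the same canonical form. The encoder sends the row and column permutations taking this form to $A$. This uses at most $(p+m)\ell\le\ell\,\Phi_t(p,m)$ bits.

If $k\ge1$, use (7) at scale $t/Q$. Since $\Phi_{t/Q}(p,m)\le3\sqrt Q\,t^{3/2}=6Pt^{3/2}$, the length is at most $\lambda k$, where
$$\lambda=\big(6P^3\ell+\Lambda Q^{-3/2}\big)\,t^{3/2}.$$

In both cases the length is at most $\ell\,\Phi_t(p,m)+\lambda k$. Apply Lemma 2 to remove the restriction $m\le t$. Then transpose and apply it again to remove the restriction $p\le t$. The resulting length is at most
$$P^2\ell\,\Phi_t(p,m)+P^2(\lambda+2t^{3/2})\,k.$$
Moreover,
$$P^2\big(6P^3\ell+2+\Lambda Q^{-3/2}\big)\le8P^5\ell+\frac{\Lambda}{8P}\le\Lambda.$$
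This proves (7).

The recursion has depth $O(\ell)$, and each invocation makes $2^{O(\ell^3)}$ calls. In total there are $2^{O(\ell^4)}$ elementary steps and computations of canonical forms. The time is therefore quasi-polynomial.

For graphs, write the weights in binary and treat each of the constantly many bit planes as a matrix, with $p=m=n$ and $k=2d$. Let $t$ be the largest power of $Q$ not exceeding $n/\sqrt d$. Then
$$\Phi_t(n,n)\le\sqrt Q\,n^{3/2}d^{1/4}+2n,\qquad t^{3/2}k\le2n^{3/2}d^{1/4}.$$
Since $P$, $Q$ and $\Lambda$ are $\ell^{O(1)}$, the theorem follows from (7). ∎

## IV. Attributed Graphs

Anonymization often leaves some information about each vertex. Suppose that every vertex has an attribute in $[n]$, and that no attribute occurs more than $q$ times in either graph. Let $\operatorname{ged}_{\mathrm{att}}$ be the edit distance with the minimum restricted to attribute-preserving bijections.

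### A. A Polynomial-Time Code

The decoder will run an online learning algorithm and use sketches sent by the encoder to discover its own mistakes. The learner uses the matrix exponential update of [11] on pairs consisting of a vertex and a candidate image. This representation comes from online local learning [12], [13].

**Theorem 3.** *There is a polynomial-time code of length $\tilde O(nq+d)$ for all pairs with attribute classes of size at most $q$ and $\operatorname{ged}_{\mathrm{att}}(g_a,g_b)\le d$.*

*Proof.* By treating bit planes separately, assume that the graphs are unweighted. Put
$$U=\min\Big\{\tbinom n2,\ \big\lfloor4d+2nq(1+\ln(nq))\big\rfloor\Big\}.$$
The encoder sends the attributes of its vertices and $U+1$ independent support-sampling sketches of $(a_{uv})_{u<v}$.

Let $\Omega$ be the set of pairs $(u,x)$, where $u$ is a vertex of $g_a$ and $x$ is a vertex of $g_b$ with the same attribute. Then $|\Omega|\le nq$. For $u<v$, define a symmetric matrix $X_{uv}$ indexed by $\Omega$. It has entry $b_{xy}-\frac12$ at $((u,x),(v,y))$ and at the transposed position, and is zero elsewhere. Its operator norm is at most $q/2$.

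The decoder maintains a symmetric matrix $S$, initially zero, and repeats three steps.

1. It predicts $\sigma_{uv}=2a_{uv}-1$ by the sign of $\operatorname{tr}(e^SX_{uv})/\operatorname{tr}e^S$, computed to within $n^{-2}$. For a pair whose value it has already learned, it uses that value.
2. It subtracts the sketch of its predicted graph from the next unused sketch. If the difference vector is zero, it outputs the prediction. Otherwise it obtains a mispredicted pair $uv$ and so learns $\sigma_{uv}$.
3. It adds $Y-Y^2$ to $S$, where $Y=\sigma_{uv}X_{uv}/q$.

Each sketch is independent of the prediction to which it is applied. So all sketches work, except with probability $O(n^{-2})$. It remains to bound the number $j$ of updates.

For $|\xi|\le1/2$ we have $e^{\xi-\xi^2}\le1+\xi$. The Golden–Thompson inequality gives
$$\operatorname{tr}e^{S+Y-Y^2}\le\operatorname{tr}\big(e^S(I+Y)\big)\le(1+n^{-2})\operatorname{tr}e^S,$$
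where the last step uses that the prediction was wrong. No pair is used twice, so $j\le n^2$. The largest eigenvalue of $S$ is therefore always at most $1+\ln(nq)$.

Let $\pi$ attain $\operatorname{ged}_{\mathrm{att}}$, and let $\zeta\in\{0,1\}^\Omega$ indicate the pairs $(u,\pi(u))$. Then
$$\|\zeta\|^2=n,\qquad \zeta^{\mathsf T}X_{uv}\zeta=2b_{\pi(u)\pi(v)}-1,\qquad\|X_{uv}\zeta\|^2\le q/2.$$
At most $d$ updates concern pairs on which the graphs disagree under $\pi$. Hence
$$n(1+\ln(nq))\ge\zeta^{\mathsf T}S\zeta\ge\frac{j-2d}{q}-\frac{j}{2q},$$
which gives $j\le U$. All matrices have polynomial size, and $S$ has polynomial norm, so the required approximations take polynomial time. ∎

### B. A Computational Converse

We use the following low-noise form of the sparse parity assumption, which goes back to Alekhnovich [16]. Fix $\epsilon\in(0,1)$.

**Assumption SP($\epsilon$).** Let $T$ be a random $2k\times k$ matrix over $\mathbb F_2$ whose rows are independent and uniform among vectors with three ones. Let $x\in\mathbb F_2^k$ and $y\in\mathbb F_2^{2k}$ be uniform, and let $\xi\in\mathbb F_2^{2k}$ be uniform of weight $\lfloor k^\epsilon\rfloor$, all independently. No randomized quasi-polynomial-time algorithm distinguishes $(T,Tx+\xi)$ from $(T,y)$ with advantage at least $1/3$ for infinitely many $k$.

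The reduction uses the parity gadgets of Cai, Fürer and Immerman [15], in the way that [4] uses them for robust isomorphism.

**Theorem 4.** *Assume SP($\epsilon$). Every quasi-polynomial-time structure code for unweighted pairs with $\operatorname{ged}\le8n^\epsilon$ has length at least $n/10-O(\ell^2)$. The same holds for attributed pairs with $q=4$ and $\operatorname{ged}_{\mathrm{att}}\le8n^\epsilon$.*

*Proof.* Let $k=\lfloor(n-\ell)/10\rfloor$. Given $(T,y)$, define a graph $G(y)$ as follows.

- Variable $i$ gives two vertices $(i,0)$ and $(i,1)$, with attribute $i$.
- Row $j$, with ones in columns $i_1,i_2,i_3$, gives four vertices with attribute $k+j$. They correspond to the solutions of $c_1+c_2+c_3=y_j$, and each is joined to $(i_1,c_1)$, $(i_2,c_2)$ and $(i_3,c_3)$.
- There are $\ell$ marker vertices. Each vertex above is joined to the markers indicated by the binary expansion of its attribute.
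- Isolated vertices bring the total to $n$. These and the markers receive distinct new attributes.

Exchanging $(i,0)$ with $(i,1)$ whenever $x_i=1$ extends to an attribute-preserving isomorphism from $G(y)$ to $G(y+Tx)$. Conversely, an attribute-preserving isomorphism from $G(y)$ to $G(y')$ acts on the variable pairs by some such $x$, and this forces $y'=y+Tx$.

Changing one bit of $y$ moves one edge at each of four vertices, which is eight edits. Thus
$$\operatorname{ged}_{\mathrm{att}}\big(G(Tx+\xi),G(0)\big)\le8n^\epsilon.$$

Given a structure code of length $L$, encode $G(y)$ and decode with side information $G(0)$. Accept if the output is isomorphic to $G(y)$. This test takes quasi-polynomial time, and it accepts $y=Tx+\xi$ with probability at least $1-1/n$.

Now let $y$ be uniform, and fix $T$ and the shared randomness. The decoder has at most $2^L$ possible outputs. The structure of $G(y)$, together with the positions of the $\ell$ markers, determines the attributes of all variable and row vertices. It therefore determines the coset $y+\operatorname{im}T$. Each output is thus isomorphic to $G(y)$ for at most $n^\ell2^k$ vectors $y$, and the test accepts with probability at most $2^{L+\ell^2-k}$.

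By SP($\epsilon$), this probability exceeds $1/2$ for all large $n$. Hence $L\ge k-\ell^2-1$. ∎

Combining Theorems 3 and 4 with (1) gives the following.

**Corollary 1.** *Assume SP($\epsilon$), and fix $q\ge4$. For $8n^\epsilon\le d\le\binom n2$, the minimum length of a quasi-polynomial-time structure code for attributed pairs with $\operatorname{ged}_{\mathrm{att}}\le d$ is $\tilde\Theta(n+d)$. This length is attained in polynomial time.*

## V. Discussion

Unlabelled side information can be used efficiently without being deanonymized. In Theorem 1 the decoder works with two maps that need not be bijections. In Theorem 2 different blocks may be matched in mutually inconsistent ways. In Theorem 3 a positive definite matrix replaces the permutation. Each code succeeds because it needs only to predict or reconstruct entries, which the encoder's message then verifies.

The results hold for individual pairs, so they apply to any random graph model that meets the stated similarity condition with high probability. They also cover partial overlap. If $r$ vertices of each graph have no counterpart, and the common parts differ in at most $d$ pairs, then Theorem 2 applies with $d+rn$ in place of $d$.

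For general graphs with $d\ge8n^\epsilon$, a gap remains between the upper bound $\tilde O(n^{3/2}d^{1/4})$ and the conditional lower bound, which is $n+d$ up to logarithmic factors. The incidence matrix of a projective plane shows the limit of our cover. One test shrinks a cell from $n$ columns to about $\sqrt n$, and naming the rows of every resulting block already costs about $n^{3/2}$ bits. We do not know whether length $\tilde O(n+d)$ is achievable for all graphs in quasi-polynomial time, or whether Theorems 1 and 2 hold in polynomial time. The logarithmic factors in Theorem 2 are large, and the code is not intended for practical use.
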